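\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,mathtools,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Vv}{\mathbb V}
\newcommand{\Ball}{\mathbb B}
\newcommand{\EE}{\mathcal E}
\newcommand{\FF}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\newcommand{\NN}{\mathcal N}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\T}{\mathcal T}
\newcommand{\Xh}{\widehat{\mathcal X}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\vol}{vol}

\title{Set-based State Estimation with Unknown Sensors and No State Data:\\ A Necessary and Sufficient Condition for Probabilistic Guarantees}
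\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which parts of a hidden state can be enclosed in tight certified sets using only input-output experiments. The plant has a known controllable linear part and an unknown bounded Lipschitz term that acts, up to a small error, along a known subspace. Its sensor is an arbitrary unknown map, apart from a known linear component that may be rank deficient or absent. We prove that a linear function of the state can be certified, up to an unavoidable constant offset, if and only if it vanishes on an explicit subspace. For the full state, the condition says that the input can overwrite the state before the unknown term can create and erase a deviation unseen by the known sensor. When it holds, random probing and a linear program give finite-sample guarantees that require no observability or realizability assumption. When it fails, two smooth noise-free plants have identical input-output behavior and incompatible states, so no amount of data helps.
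\end{abstract}

\section{Introduction}

A set-based estimator returns a set that should contain the state of a system \citep{BertsekasRhodes}. If the estimator is learned from data, this claim must be supported by data as well. That is straightforward when states are recorded during training, as in scenario-based reachability \citep{DevonportArcak}. Guarantees for learned perception maps likewise rely on a reference sensor \citep{DeanRecht}. Without such a reference, nobody ever observes whether the sets contain the state.

\citet{PantazisChong} certify state sets for unknown dynamics from noisy outputs alone. They learn output sets by scenario optimization and pull them back through a known linear sensor $C$. They show that the pulled-back sets are unbounded along $\ker C$, and therefore assume that $C$ has full column rank. Nonlinear sensors are left for future work. The conformal method of \citet{Huang} also needs a noisy reading of every coordinate. In both cases the certificate concerns quantities that are already measured. It says nothing about a velocity that no sensor reports, or a position seen only by an uncalibrated camera.

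Two lines of work do address hidden states. Unknown-input observers treat the unmodeled term as an arbitrary signal \citep{Hautus,BasileMarro,KhajenejadYong,Martinelli}. They require a known sensor and, in the linear case, at least as many outputs as unknown input channels. Latent-state learning allows an unknown sensor. \citet{Mhammedi} and \citet{FrandsenGe} recover states with linear dynamics by predicting inputs from observations, assuming that the state can be decoded exactly from one observation. Identifiability results for latent dynamics assume injective observation maps and concern exact distributions \citep{Ahuja,ZhangXie,Tolle}. These results do not give a certificate that remains valid when their assumptions on the sensor fail.

We ask which hidden states can be certified at all, and answer this exactly for plants with a known linear part. The paper makes three contributions.
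\begin{enumerate}
\item We identify a subspace $\GG$, computable by linear algebra, such that $Hx$ admits tight certified sets if and only if $H\GG=\{0\}$ (Theorem~\ref{thm:main}). For underactuated plants with completely unknown drift, $\GG=\ker C$, which explains the rank assumption of \citet{PantazisChong}. In contrast, $\GG=\{0\}$ for every controllable single-input plant whose unknown term enters with the input, even when no sensor is known.
\item We construct the sets by a linear program (Theorem~\ref{thm:lp}). A random probe forces the plant to forget its past with a known probability. The error of a predictor that uses the past then cannot be systematically cancelled by the error of a decoder that uses the future. Their disagreement, which is observable, therefore bounds the unobservable error.
\item We show on a scalar plant that the probe amplitude cannot be reduced, and that our experiments need the stated number of samples, up to a constant factor and the number of parameters (Proposition~\ref{prop:lower}).
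\end{enumerate}
Following a policy and then injecting random inputs is an experiment used by \citet{Mhammedi}, and private excitation is used to test sensors in dynamic watermarking \citep{SatchidanandanKumar}. The subspace recursion below is standard in geometric control \citep{BasileMarro}, as is minorization in Markov chain theory \citep{MeynTweedie}. To our knowledge, the criterion and the certificate are new.

\emph{Notation}: $\|\cdot\|$ is the Euclidean or spectral norm, $\Ball_\sigma$ is the closed ball of radius $\sigma$ about zero, and $G^\dagger$ is the pseudoinverse of $G$. Absolute values and inequalities are componentwise, and $\mathbf 1$ is the vector of ones. We write $z_{a:b}:=\col(z(a),\ldots,z(b))$ and $(Gz)_{a:b}:=\col(Gz(a),\ldots,Gz(b))$, omitting blocks with an empty index range.

\section{Problem Formulation}

We study the plant
\begin{subequations}\label{eq:plant}
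\begin{align}
x(k+1)&=Ax(k)+Bu(k)+f(x(k),w(k)),\\
y(k)&=\col(y^c(k),y^a(k))=h(x(k),w(k)),
\end{align}
\end{subequations}
with state $x(k)\in\R^n$, input $u(k)\in\R^{n_u}$, and a finite-dimensional output. The sensor $h=\col(h^c,h^a)$ has a calibrated part $h^c$ and an auxiliary part $h^a$. The variable $w(k)$ carries both process and measurement noise, so the two may be dependent.

\begin{assumption}\label{ass:known}
The matrices $A,B,C$ and a subspace $\EE\subseteq\R^n$ are known, and $(A,B)$ is controllable.
\end{assumption}

Let $m$ be the controllability index, that is, the least integer for which $K:=[A^{m-1}B\ \cdots\ AB\ B]$ has rank $n$.

\begin{assumption}\label{ass:plant}
The maps $f,h$ are Borel, and the $w(k)$ are i.i.d.\ and independent of $x(0)$. For known $\gamma,\lambda>0$ and $\nu\geq0$, we have $\|x(0)\|\leq\gamma$, each $f(\cdot,w)$ is $\lambda$-Lipschitz, and for all $x,w$,
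\[
\|f(x,w)\|\leq\gamma,\qquad \min_{e\in\EE}\|f(x,w)-e\|_\infty\leq\nu,\qquad \|h^c(x,w)-Cx\|_\infty\leq\nu .
\]
\end{assumption}

A plant satisfying these assumptions is \emph{admissible}. The maps $f,h$ and the laws of $x(0),w(k)$ are unknown. The auxiliary sensor may be discontinuous, noninjective, arbitrarily noisy, or absent, and $C=0$ is allowed. Compared with \citet{PantazisChong}, we assume much less about the sensor and more about the dynamics. Corollary~\ref{cor:cases}(a) shows that some such exchange is necessary.

In operation, $u(k)$ is generated by a given Borel policy, possibly randomized, from the record $J_k:=(y_{0:k},u_{0:k-1})$. Fix a matrix $H$, a burn-in time $k_0\geq0$, and a horizon $T>m$, and let
\[
\T:=\{k_0,\ldots,k_0+T-1\},\qquad \T_+:=\{k_0+m+1,\ldots,k_0+T\}.
\]
We wish to enclose $Hx(k)$ for all $k\in\T_+$. The choice $H=I$ gives the full state.

One ambiguity is present from the start. Define
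\[
\ZZ:=\{c\in\ker C:(I-A)c\in\EE\}.
\]
For small $c\in\ZZ$, the plants with $x(0)=c$, $f\equiv(I-A)c$, and $h=\col(Cx,x-c)$ are admissible. They produce the same outputs, while their states differ by a constant. No experiment can locate the origin along $\ZZ$, so we allow a constant offset in $H\ZZ$.

\begin{definition}\label{def:valid}
A \emph{procedure} performs experiments on independent restarts of the plant. It chooses inputs using past input-output data and its own randomness, and returns sets $\Xh_k$, $k\in\T_+$, as functions of the record $J_k$ of a new run. It is \emph{$(\epsilon,\beta)$-valid}, for $\epsilon,\beta\in(0,1)$, if for every admissible plant the following holds with probability at least $1-\beta$ over the experiments: there is $c\in H\ZZ$ such that a new run under the operating policy satisfies
\begin{equation}\label{eq:valid}
\Pp\{\exists k\in\T_+:\ Hx(k)\notin c+\Xh_k\}\leq\epsilon .
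\end{equation}
\end{definition}

We consider only procedures for which the events in this paper are measurable. The offset $c$ is the same at all times and in all runs. It vanishes if $H\ZZ=\{0\}$, and it always cancels in the increments $Hx(k)-Hx(j)$.

\section{Characterizing the certifiable part of the state}\label{sec:geometry}

Call a sequence $\xi(j)\in\R^n$ a \emph{trajectory with drive $q$} if $\xi(j+1)-A\xi(j)-q(j)\in\EE$ at every step, and a \emph{free trajectory} if $q=0$. By Assumption~\ref{ass:plant}, the state of \eqref{eq:plant} is a trajectory with a drive satisfying $\|q(j)-Bu(j)\|_\infty\leq\nu$.

\begin{definition}\label{def:ghost}
A \emph{ghost} is a free trajectory $e(0),\ldots,e(m)$ in $\ker C$ with $e(0)=e(m)=0$. The \emph{ghost subspace} $\GG$ is the span of all values of all ghosts.
\end{definition}

A ghost is a deviation that the unknown term creates and erases within $m$ steps, unseen by the calibrated sensor. Ghosts solve a finite linear system, and they depend on $B$ only through $m$. If the columns of $E$ are a basis of $\EE$, then $\GG=\{0\}$ says that the pencil $\bigl[\begin{smallmatrix}zI-A&-E\\ C&0\end{smallmatrix}\bigr]$ has no nonzero polynomial kernel vector of degree below $m$. Equivalently, its right minimal indices \citep{Forney} are all at least $m$.

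We first show that ghosts obstruct every procedure. The change of coordinates in the proof resembles the symmetries of the Brunovsk\'y form \citep{GardnerShadwick}.

\begin{proposition}\label{prop:twin}
Suppose $H\GG\neq\{0\}$, and let the operating inputs be i.i.d.\ standard Gaussian. Consider the plant $x(0)=0$, $f=0$, $h=\col(Cx,x)$. There is $\delta>0$, independent of $\nu,k_0,T$, such that on this plant every $(\epsilon,\beta)$-valid procedure with $\epsilon\leq1/8$ returns, with probability at least $1-2\beta$, sets satisfying
\[
\Pp\{\diam\Xh_k>\delta\}\geq1/2\qquad\text{for every }k\in\T_+ .
\]
This remains true if \eqref{eq:valid} allows an arbitrary offset $c_k$ at each time.
\end{proposition}

\begin{proof}
Choose a ghost $e$ and an index $j_*$ with $He(j_*)\neq0$, so that $1\leq j_*\leq m-1$. Put $\psi(j):=e(j+1)-Ae(j)\in\EE$. By minimality of $m$, there is a row vector $\zeta$ with $\zeta A^iB=0$ for $i\leq m-2$ and $\zeta A^{m-1}B\neq0$. The linear forms $\chi_j(x):=\zeta A^{m-1-j}x$, $0\leq j<m$, satisfy
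\begin{equation}\label{eq:shift}
\chi_j(Ax+Bu)=\chi_{j-1}(x),\qquad 1\leq j<m .
\end{equation}
They are linearly independent, since $\chi_j$ vanishes on $\im A^iB$ for $i<j$ but not for $i=j$. For $\eta>0$, define
\[
\varphi(x):=\eta\sum_{j=1}^{m-1}e(j)\sin\chi_j(x),\qquad g(x):=\eta\sum_{j=0}^{m-1}\psi(j)\sin\chi_j(x).
\]
Using \eqref{eq:shift} and $e(0)=e(m)=0$, we obtain
\[
\varphi(Ax+Bu)=\eta\sum_{j=0}^{m-1}e(j+1)\sin\chi_j(x)=A\varphi(x)+g(x).
\]
Hence $\Phi(x):=x+\varphi(x)$ satisfies $\Phi(Ax+Bu)=A\Phi(x)+Bu+g(x)$, as well as $C\Phi(x)=Cx$ and $\Phi(0)=0$. For small $\eta$, the map $\varphi$ is $\frac12$-Lipschitz, so $\Phi$ is a diffeomorphism with a $2$-Lipschitz inverse. After decreasing $\eta$ further, the plant
\[
x'(0)=0,\qquad f'=g\circ\Phi^{-1},\qquad h'(x')=\col(Cx',\Phi^{-1}(x'))
\]
is admissible for every $\nu\geq0$. For every input sequence its state is $x'(k)=\Phi(x(k))$, and its output equals that of the first plant. The result of any procedure thus has the same law on both plants.

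In operation, $x(k)=A^mx(k-m)+Ku_{k-m:k-1}$ for $k\geq m$. Condition on $x(k-m)$ and on all $\chi_j(x(k))$ with $j\neq j_*$. Then $Z:=\chi_{j_*}(x(k))$ is Gaussian with a positive variance that does not depend on $k$, and $H\varphi(x(k))$ equals a constant plus $\eta He(j_*)\sin Z$. The density of $Z$ modulo $2\pi$ is bounded uniformly in the mean of $Z$. The measure of $\{\vartheta\in[0,2\pi):\sin\vartheta\in I\}$ tends to zero uniformly with the length of the interval $I$. Hence there is $\delta>0$ with
\[
\sup_{k\geq m}\ \sup_{c}\ \Pp\{\|H\varphi(x(k))-c\|\leq\delta\}\leq1/4 .
\]
With probability at least $1-2\beta$, the returned sets satisfy \eqref{eq:valid} for both plants, with offsets $c_k$ and $c_k'$. If both inclusions hold at time $k$ and $\diam\Xh_k\leq\delta$, then $\|H\varphi(x(k))-(c_k'-c_k)\|\leq\delta$. Therefore $\Pp\{\diam\Xh_k\leq\delta\}\leq1/4+2\epsilon\leq1/2$.
\end{proof}

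Both plants in this proof are smooth and noise-free, and each state is determined by a single output. The obstruction is therefore not a lack of observability.

To show that ghosts are the only obstruction, we need two linear identities. Define
\[
\NN_0:=\{0\},\qquad \NN_{i+1}:=\{x\in\ker C: Ax\in\NN_i+\EE\}.
\]
Thus $\NN_i$ consists of the states from which a free trajectory in $\ker C$ reaches zero in $i$ steps. These subspaces increase with $i$, and $\GG\subseteq\NN_{m-1}$. Let $L$ be the orthogonal projector with kernel $\NN_{m-1}$. Probing will provide the equivalent of a sensor for $Lx$.

\begin{lemma}\label{lem:virtual}
There are matrices $P_c,P_x,P_q$ such that every trajectory $\xi(1),\ldots,\xi(m)$ with drive $q$ satisfies
\[
L\xi(1)=P_c(C\xi)_{1:m-1}+P_x\xi(m)+P_q\,q_{1:m-1}.
\]
\end{lemma}

\begin{proof}
The pairs $(\xi,q)$ form a vector space. If $(C\xi)_{1:m-1}$, $\xi(m)$, and $q$ all vanish, then $\xi(1)\in\NN_{m-1}=\ker L$. A linear map that vanishes on the kernel of another linear map factors through it.
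\end{proof}

The second identity recovers $Hx$ from readings of $Lx$ that share an unknown bias.

\begin{lemma}\label{lem:recover}
If $H\GG=\{0\}$, there are matrices $M_L,M_c,M_q,M_0$ with $\im M_0\subseteq H\ZZ$ such that every trajectory $\xi(0),\ldots,\xi(m)$ with drive $q$ and every $b\in\R^n$ satisfy
\begin{equation}\label{eq:recover}
H\xi(m)=M_L\col\bigl(L\xi(0)+b,\ldots,L\xi(m)+b\bigr)+M_cC\xi(m-1)+M_q\,q_{0:m-1}+M_0b .
\end{equation}
\end{lemma}

\begin{proof}
Extend ghosts by zero in both directions. Their time shifts are then free trajectories in $\GG$.

\emph{Step 1: a free trajectory $\xi(1),\ldots,\xi(m)$ in $\NN_{m-1}$ has $\xi(m)\in\GG$.}
Subtracting a shifted ghost preserves the hypothesis and changes $\xi(m)$ by an element of $\GG$. We use this to arrange $\xi(j)\in\NN_{m-j}$ for $j=1,\ldots,m$ in turn. For $j=1$ this is given. If it holds for some $j<m$, pick $\xi'\in\NN_{m-j-1}$ with $\xi'-A\xi(j)\in\EE$. Then $\xi(j+1)-\xi'$ lies in $\NN_{m-1}\cap\EE$, so it is the value $e(1)$ of a ghost $e$. Subtracting $e(\cdot-j)$ leaves the values up to time $j$ unchanged and replaces $\xi(j+1)$ by $\xi'$. At the end, the modified $\xi(m)$ lies in $\NN_0=\{0\}$.

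\emph{Step 2: if the vectors multiplying $M_L,M_c,M_q$ in \eqref{eq:recover} all vanish, then $H\xi(m)\in H\ZZ$.}
In this case the differences $\xi(j)-\xi(j-1)$, $1\leq j\leq m$, form a free trajectory in $\ker L$. Step~1 gives $v:=\xi(m)-\xi(m-1)\in\GG$. By taking a linear combination of tails of ghosts, we find a free trajectory in $\GG$ that starts at $v$ and is eventually zero. Its sum $S\in\GG$ satisfies $S-v-AS\in\EE$. Adding $\xi(m-1)+v-A\xi(m-1)\in\EE$ gives
\[
(I-A)(\xi(m-1)+S)\in\EE .
\]
Both $\xi(m-1)$ and $S$ lie in $\ker C$, so their sum is in $\ZZ$. Since $H\GG=\{0\}$, we get $H\xi(m)=H(\xi(m-1)+S)\in H\ZZ$.

\emph{Step 3.} Let $\Pi$ be the orthogonal projector onto $H\ZZ$, and work on the vector space of triples $(\xi,q,b)$. By Step~2, $(I-\Pi)H\xi(m)$ is a linear function of the three vectors named there. If these vectors and $b$ all vanish, then $H\xi(m)=0$ by Step~1. So $\Pi H\xi(m)$ is a linear function of the three vectors and $b$, which can be taken with values in $H\ZZ$. Adding the two functions gives \eqref{eq:recover}.
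\end{proof}

\section{Set-based State Estimation via Probing and Scenario Optimization}\label{sec:method}

Assume $H\GG=\{0\}$. Let $\bar x$ be the known solution of $\bar x(k+1)=A\bar x(k)+Bu(k)$ with $\bar x(0)=0$. For all inputs and all $k<k_0+T+m$,
\begin{equation}\label{eq:rho}
\|x(k)-\bar x(k)\|\leq\rho:=\gamma\sum_{j=0}^{k_0+T+m-1}\|A^j\| .
\end{equation}
Fix a probe radius $\sigma>\rho$ and a sequence of $\ell\geq0$ read-out inputs. One \emph{experiment} has three stages.
\begin{enumerate}
\item Draw $t$ uniformly from $\T$, and follow the operating policy until $J_t$ has been recorded.
\item Draw $d$ uniformly from $\Ball_\sigma\subset\R^n$, and apply $u_{t:t+m-1}=K^\dagger(d-A^m\bar x(t))$, so that $\bar x(t+m)=d$.
\item Apply the read-out inputs, and record $Y:=y_{t+m:t+m+\ell}$.
\end{enumerate}
The draws of $t$ and $d$ are independent of each other and of all other randomness.

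Two hidden vectors matter. The first is $z(t):=Ax(t)+f(x(t),w(t))=x(t+1)-Bu(t)$, which is fixed before the probe starts. The second is $X:=x(t+m)$, the state in which the probe ends. By Lemma~\ref{lem:virtual} and Assumption~\ref{ass:plant}, the observable vector
\[
O:=P_c\,y^c_{t+1:t+m-1}+P_q(Bu)_{t+1:t+m-1}-LBu(t)
\]
satisfies
\begin{equation}\label{eq:link}
|Lz(t)-P_xX-O|\leq\bar\nu:=\nu\,\bigl|[P_c\ P_q]\bigr|\,\mathbf 1 .
\end{equation}
Let $p(t,J_t)$ be a Borel \emph{predictor} of $Lz(t)$ and $s(Y)$ a Borel \emph{decoder} of $P_xX$. It is essential that the decoder receives only $Y$. For half-widths $a\in\R^n_{\geq0}$, define the observable residual and its violation probability in one experiment by
\[
R(p,s):=O+s(Y)-p(t,J_t),\qquad \Vv(p,s,a):=\Pp\{|R(p,s)|\not\leq a\}.
\]

In operation there is no probe and the decoder is not used. Put $\hat l(j+1):=p(j,J_j)+LBu(j)$ for $j\in\T$. For $k\in\T_+$, define the zonotope
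\begin{equation}\label{eq:sets}
\Xh_k(p,a):=\left\{M_L\,l_{k-m:k}+M_c\,v+M_q\,q:\
\begin{array}{l}
|l(j)-\hat l(j)|\leq a+\bar\nu,\ \ k-m\leq j\leq k,\\
\|v-y^c(k-1)\|_\infty\leq\nu,\\
\|q-(Bu)_{k-m:k-1}\|_\infty\leq\nu
\end{array}\right\}.
\end{equation}
Let $\omega_i$ be the sum of the norms of the $m+1$ columns of $M_L$ that multiply the $i$-th components of the $l(j)$, and let $\omega:=\col(\omega_1,\ldots,\omega_n)$. Let $\omega_0$ be the sum of the column norms of $[M_c\ M_q]$. By the triangle inequality, on every run,
\begin{equation}\label{eq:diam}
\diam\Xh_k(p,a)\leq\Delta(a):=2\omega^\top(a+\bar\nu)+2\nu\omega_0 .
\end{equation}

Following \citet{PantazisChong}, we use this linear bound as a cost. Fix Borel feature maps $\phi_1,\phi_2$ with values in $\R^{n_1},\R^{n_2}$, and take $p=\Theta\phi_1$ and $s=\Gamma\phi_2$. Given $N$ independent experiments with residuals $R^{(i)}$, solve
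\begin{equation}\label{eq:lp}
\min_{\Theta,\ \Gamma,\ a\geq0}\ \omega^\top a\quad\text{subject to}\quad |R^{(i)}(\Theta\phi_1,\Gamma\phi_2)|\leq a,\quad i=1,\ldots,N .
\end{equation}
This linear program has $n_\theta:=n(n_1+n_2+1)$ variables. It is strictly feasible and its cost is nonnegative, so it has an optimizer. We write $(p^\star,s^\star,a^\star)$ for the triple given by the optimizer of least norm.

\section{Probabilistic Certificates for Hidden States}

\subsection{From residual coverage to state coverage}

Let $\FF$ be the $\sigma$-algebra generated by $t$, $x(0)$, $w_{0:t}$, and $u_{0:t-1}$. It describes the entire past of an experiment, including its hidden part. Define
\begin{equation}\label{eq:alpha}
\kappa_j:=\|B\|\|K^\dagger\|\sum_{i=0}^{j-1}(\|A\|+\lambda)^i,\qquad
\kappa:=1+\lambda\sum_{j=1}^{m-1}\|A^{m-1-j}\|\kappa_j,\qquad
\alpha:=\Bigl(\frac{1-\rho/\sigma}{\kappa}\Bigr)^{n}.
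\end{equation}
The next lemma says that the probe erases the past with probability at least $\alpha$, whatever $f$ is.

\begin{lemma}\label{lem:forget}
There is a fixed probability measure $\mu$ such that $\Pp\{X\in S\mid\FF\}\geq\alpha\mu(S)$ for every admissible plant and every Borel set $S$.
\end{lemma}

\begin{proof}
Condition on $\FF$ and on $w_{t+1:t+m-1}$. Then $X=\Psi(d)$ for a deterministic map $\Psi$, and $d$ is still uniform on $\Ball_\sigma$. By \eqref{eq:rho}, $\|\Psi(d)-d\|\leq\rho$. Induction on \eqref{eq:plant} shows that $x(t+j)$ is $\kappa_j$-Lipschitz in $d$. Since
\[
\Psi(d)=d+A^m(x(t)-\bar x(t))+\sum_{j=0}^{m-1}A^{m-1-j}f(x(t+j),w(t+j)),
\]
the map $\Psi$ is $\kappa$-Lipschitz.

For $\xi\in\Ball_{\sigma-\rho}$, the continuous map $d\mapsto\xi+d-\Psi(d)$ sends $\Ball_\sigma$ into itself. Brouwer's fixed point theorem gives $d\in\Ball_\sigma$ with $\Psi(d)=\xi$. Thus every Borel set $S\subseteq\Ball_{\sigma-\rho}$ is the image under $\Psi$ of $S':=\Psi^{-1}(S)\cap\Ball_\sigma$. A $\kappa$-Lipschitz map multiplies volume by at most $\kappa^n$, so
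\[
\frac{\vol S'}{\vol\Ball_\sigma}\geq\frac{\vol S}{\kappa^n\vol\Ball_\sigma}=\alpha\,\frac{\vol S}{\vol\Ball_{\sigma-\rho}} .
\]
Take $\mu$ uniform on $\Ball_{\sigma-\rho}$ and average over $w_{t+1:t+m-1}$.
\end{proof}

Two variants are useful, and Proposition~\ref{prop:transfer} and Theorems~\ref{thm:lp} and~\ref{thm:main}(i) hold for both. First, the bound \eqref{eq:rho} grows with the horizon unless $A$ is Schur stable. If the operating policy is known to keep $\|x(t)\|\leq\rho_0$, the same proof applies with $\bar x(t)$ replaced by $0$ and $\rho:=\|A^m\|\rho_0+\gamma\sum_{j<m}\|A^j\|$.

Second, if $f$ takes values in $\im B$, one can achieve $\alpha\geq1/2$ in any dimension and without a Lipschitz bound. Apply $u_{t:t+m-1}=d-K^\dagger A^m\bar x(t)$ with $d$ uniform on $\Ball_\sigma\subset\R^{mn_u}$. Then $X=K(d+b(d))$, where
\[
b(d):=K^\dagger A^m(x(t)-\bar x(t))+\col\bigl(B^\dagger f(x(t+j),w(t+j))\bigr)_{j=0}^{m-1}
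\]
has norm at most $\rho':=\|K^\dagger A^m\|\rho+\sqrt m\,\|B^\dagger\|\gamma$. Each block of $b(d)$ depends only on earlier blocks of $d$. Hence $d\mapsto d+b(d)$ is a bijection, and it preserves volume by Fubini's theorem. The preimage of $\Ball_{\sigma-\rho'}$ lies in $\Ball_\sigma$. The lemma follows with $\mu$ the image under $K$ of the uniform law on $\Ball_{\sigma-\rho'}$ and $\alpha=(1-\rho'/\sigma)^{mn_u}$. This is at least $1/2$ for $\sigma\geq2mn_u\rho'$.

We can now pass from the residual to the state.

\begin{proposition}\label{prop:transfer}
Let $H\GG=\{0\}$. For every admissible plant and every $(p,s,a)$, there is $c\in H\ZZ$ such that, in operation,
\[
\Pp\{\exists k\in\T_+:\ Hx(k)\notin c+\Xh_k(p,a)\}\leq\frac{T}{\alpha}\,\Vv(p,s,a).
\]
\end{proposition}

\begin{proof}
In an experiment, let $\varepsilon_p:=Lz(t)-p(t,J_t)$ and $\varepsilon_s:=s(Y)-P_xX$. By \eqref{eq:link}, $|R-\varepsilon_p-\varepsilon_s|\leq\bar\nu$, and so
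\[
\Vv(p,s,a)\geq\Pp\{|\varepsilon_p+\varepsilon_s|\not\leq a+\bar\nu\}.
\]
The record $Y$ is a fixed function of $X$ and $w_{t+m:t+m+\ell}$, and these noise variables are independent of $(\FF,X)$. Hence the conditional law of $\varepsilon_s$ given $(\FF,X)$ is a kernel $Q(\cdot\mid X)$ that does not depend on $t$. Let $\bar Q:=\int Q(\cdot\mid x)\,\mu(dx)$. By Lemma~\ref{lem:forget}, the conditional law of $\varepsilon_s$ given $\FF$ dominates $\alpha\bar Q$. Since $\varepsilon_p$ is $\FF$-measurable,
\[
\Vv(p,s,a)\geq\alpha\int\Pp\{|\varepsilon_p+b|\not\leq a+\bar\nu\}\,\bar Q(db).
\]
Choose a deterministic $b$ at which the integrand does not exceed its average. Given $t=j$, the pair $(z(t),J_t)$ has the law that $(z(j),J_j)$ has in operation. Therefore, in operation,
\[
\sum_{j\in\T}\Pp\{|Lx(j+1)+b-\hat l(j+1)|\not\leq a+\bar\nu\}\leq\frac T\alpha\,\Vv(p,s,a).
\]
Suppose none of these $T$ events occurs, and let $k\in\T_+$. Lemma~\ref{lem:recover}, applied to $x(k-m),\ldots,x(k)$, gives $Hx(k)\in M_0b+\Xh_k(p,a)$. Take $c:=M_0b$.
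\end{proof}

The proposition does not assume that $p$ or $s$ is accurate, or that the plant is observable. It holds for all triples, so any bound on $\Vv$ may be inserted, including a holdout bound for neural networks.

\subsection{Guarantees for state inclusion and set size}

We compare the size of the sets with the accuracy available to someone who knows the plant. For Borel maps $p^\circ,s^\circ$, let
\[
W(p^\circ,s^\circ):=\|z(t)-p^\circ(t,J_t)\|+\|X-s^\circ(Y)\|
\]
in one experiment. The first term is a one-step prediction error, and the second is the error of recovering a state from the outputs that follow it. By \eqref{eq:link},
\begin{equation}\label{eq:ar}
W(p^\circ,s^\circ)\leq r\quad\Longrightarrow\quad|R(Lp^\circ,P_xs^\circ)|\leq a_r:=\max\{1,\|P_x\|\}\,r\,\mathbf 1+\bar\nu .
\end{equation}
Since $\Delta(a_r)$ is linear in $(r,\nu)$, there is a constant $\Lambda$, depending only on $(A,B,C,\EE,H)$, with $\Delta(a_r)\leq\Lambda(r+\nu)$.

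\begin{theorem}\label{thm:lp}
Let Assumptions~\ref{ass:known} and~\ref{ass:plant} hold, and let $H\GG=\{0\}$. If
\begin{equation}\label{eq:N}
N\geq\frac{2T}{\alpha\epsilon}\Bigl(n_\theta+\ln\frac1\beta\Bigr),
\end{equation}
then returning $\Xh_k(p^\star,a^\star)$ is $(\epsilon,\beta)$-valid for any choice of features, and these sets have diameter at most $\Delta(a^\star)$. If, in addition, $W(p^\circ,s^\circ)\leq r$ almost surely for some maps with $Lp^\circ=\Theta\phi_1$ and $P_xs^\circ=\Gamma\phi_2$, then $\Delta(a^\star)\leq\Lambda(r+\nu)$ almost surely.
\end{theorem}

\begin{proof}
We use Theorem~1 of \citet{CampiGaratti}, with a convex tie-break rule. It concerns convex programs with $n_\theta$ variables and $N$ i.i.d.\ constraints that always have a solution and a feasible set with nonempty interior. It states that the violation probability of the solution exceeds $\epsilon'$ with probability at most $\sum_{i<n_\theta}\binom Ni\epsilon'^{\,i}(1-\epsilon')^{N-i}$. Take $\epsilon':=\alpha\epsilon/T$. The Chernoff bound and \eqref{eq:N} show that this sum is at most $\exp(n_\theta-N\epsilon'/2)\leq\beta$. Proposition~\ref{prop:transfer} then gives validity, and \eqref{eq:diam} gives the diameter bound. Under the additional hypothesis, $(\Theta,\Gamma,a_r)$ is almost surely feasible by \eqref{eq:ar}, so $\Delta(a^\star)\leq\Delta(a_r)$.
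\end{proof}

To remove the dependence on features, define the \emph{resolution} of a plant by
\[
r^\star:=\inf\bigl\{r\geq0:\ \Pp\{W(p^\circ,s^\circ)>r\}<\alpha\epsilon/T\text{ for some Borel }p^\circ,s^\circ\bigr\}.
\]
For example, suppose that for all inputs a Borel map recovers $x(k)$ to within $r_0$ from $y_{k:k+\ell}$ and $u_{k:k+\ell-1}$. Suppose also that each $f(x,\cdot)$ varies by at most $r_0$, and that $k_0\geq\ell$. Propagating the estimate of $x(t-\ell)$ through the dynamics gives $r^\star\leq r_0\bigl(1+\sum_{j=0}^{\ell+1}(\|A\|+\lambda)^j\bigr)$. In particular, $r^\star=0$ for such plants in the noise-free case $r_0=0$.

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:known} and~\ref{ass:plant} hold.
\begin{enumerate}
\item[(i)] Suppose $H\GG=\{0\}$. For every operating policy and all $k_0,T,\epsilon,\beta$, there are procedures using $N=1,2,\ldots$ experiments, each of them $(\epsilon,\beta)$-valid, whose sets have diameter at most $\Delta_N$ on every run, where for every admissible plant
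\[
\limsup_{N\to\infty}\Delta_N\leq\Lambda(r^\star+\nu)\qquad\text{almost surely.}
\]
\item[(ii)] Suppose $H\GG\neq\{0\}$. There are an operating policy, a constant $\delta>0$, and a plant with $r^\star=0$ that is admissible with $\nu=0$, for which the following holds. Whatever its experiments, every $(\epsilon,\beta)$-valid procedure with $\epsilon\leq1/8$ returns, with probability at least $1-2\beta$, sets with $\Pp\{\diam\Xh_k>\delta\}\geq1/2$ for all $k\in\T_+$.
\end{enumerate}
Thus $Hx$ can be certified to within a constant multiple of $r^\star+\nu$ if and only if $H\GG=\{0\}$.
\end{theorem}

\begin{proof}
Part~(ii) is Proposition~\ref{prop:twin}. Its plant has $r^\star=0$, because $z(t)=Ay^a(t)$ and $X=y^a(t+m)$.

For part~(i), enumerate all triples $(p_j,s_j,a_j)$ in which $s_j$ and the maps $p_j(t,\cdot)$, $t\in\T$, are polynomials with rational coefficients and $a_j$ is a positive rational vector. Let $\widehat V_j$ be the fraction of the first $N$ experiments with $|R(p_j,s_j)|\not\leq a_j$. Accept an index $j\leq N$ if
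\[
\widehat V_j+\sqrt{\ln(N/\beta)/(2N)}\leq\alpha\epsilon/T .
\]
Return the sets \eqref{eq:sets} for the first accepted index that minimizes $\Delta(a_j)$, and call this value $\Delta_N$. If no index is accepted, return the whole space and set $\Delta_N=\infty$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ every accepted triple has $\Vv\leq\alpha\epsilon/T$. Proposition~\ref{prop:transfer} gives validity.

Fix $r>r^\star$ and a rational vector $a>a_r$. By \eqref{eq:ar}, some Borel pair $(p,s)$ has $\Vv(p,s,a_r)<\alpha\epsilon/T$. By the theorems of Lusin and Weierstrass, every Borel function of a Euclidean random vector is a limit in probability of rational polynomials of that vector. Hence some index $j$ has $a_j=a$ and $\Vv(p_j,s_j,a_j)<\alpha\epsilon/T$. By the strong law of large numbers, it is almost surely accepted for all large $N$, so $\limsup_N\Delta_N\leq\Delta(a)$. Let $a\downarrow a_r$ and $r\downarrow r^\star$ along sequences.
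\end{proof}

\subsection{Necessity of the probe size and the sample size}

Consider $n=1$, $A=0$, $B=1$, $C=0$, and $\EE=\R$, with $H=1$ and $k_0=0$. Let the operating and read-out inputs be zero. Here $m=1$, $\rho=\gamma$, and $\alpha=1-\gamma/\sigma$. The interval $[-\gamma,\gamma]$ is valid without any data. Say that a procedure \emph{improves} if, on the plant $x(0)=-\gamma$, $f\equiv-\gamma$, $y^a=x$, it returns with probability at least $1/2$ sets whose diameters in operation are all below $2\gamma$.

\begin{proposition}\label{prop:lower}
Let $\epsilon\leq1/4$ and $\beta<1/2$, and consider an $(\epsilon,\beta)$-valid procedure.
\begin{enumerate}
\item[(a)] If all its inputs satisfy $|u|\leq\sigma$ for some $\sigma<\gamma$, it does not improve.
\item[(b)] If it improves using $N$ experiments of Section~\ref{sec:method} with $\sigma>\gamma$, then $N\geq\frac{T-1}{8\alpha\epsilon}\ln\frac1{2\beta}$.
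\end{enumerate}
\end{proposition}

\begin{proof}
Let $\theta:=2\epsilon/(T-1)\leq1/2$. Define a second plant with $x(0)=-\gamma$ and $f=w$, where $w=\gamma$ with probability $\theta$ and $w=-\gamma$ otherwise. Its sensor returns $y^a=x-2\gamma$ if $x>\sigma-\gamma$ or $x=\gamma$, and $y^a=x$ otherwise.

In operation, both plants produce the constant output $-\gamma$. Let $\mathcal I$ be the event that the returned sets have diameters below $2\gamma$ along this record. A translate of such a set contains at most one of the points $\pm\gamma$. On $\mathcal I$, the sets therefore cover the states of the second plant at all $T-1$ times with probability at most $(1-\theta)^{T-1}\leq e^{-2\epsilon}<1-\epsilon$. By validity, $\mathcal I$ has probability at most $\beta$ under the second plant.

In case~(a), both plants give $y^a(k+1)=u(k)-\gamma$ for every allowed input. So $\mathcal I$ has probability at most $\beta<1/2$ under the first plant too.

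In case~(b), for almost every probe $d$, the second plant reproduces the record of the first with probability one if $d>\sigma-2\gamma$, and with probability at least $1-\theta$ otherwise. The number $M$ of probes with $d\leq\sigma-2\gamma$ has mean $N\alpha$. Under the first plant, $\Pp(\mathcal I)\geq1/2$, so $\mathbb E[M\mid\mathcal I]\leq2N\alpha$. Jensen's inequality gives
\[
\beta\geq\mathbb E\bigl[\mathbf 1_{\mathcal I}(1-\theta)^M\bigr]\geq\tfrac12(1-\theta)^{2N\alpha}\geq\tfrac12e^{-4N\alpha\theta},
\]
which is the claimed bound.
\end{proof}

Neither term in the definition of $W$ can be dropped. For bounded noise, the plant $x(k+1)=u(k)$, $y^a=x+w$, $x(0)=0$ has no prediction error. The plant $x(k+1)=u(k)+w(k)$, $y^a=x$, with $x(0)$ distributed as $w$, has no decoding error. They can be coupled to produce the same outputs while their states differ by the noise. As in Proposition~\ref{prop:twin}, valid sets must then be wide enough to accommodate this noise.

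\section{Illustrative Examples}

The criterion takes a simple form in several standard cases. Recall that the columns of $E$ are a basis of $\EE$.

\begin{corollary}\label{cor:cases}
\begin{enumerate}
\item[(a)] If $\EE=\R^n$, then $\GG=\ker C$ when $\rank B<n$, and $\GG=\{0\}$ when $\rank B=n$. So the full state is certifiable if and only if $\rank C=n$ or $\rank B=n$.
\item[(b)] If $C=0$ and $\EE=\im B$, then $\GG=\{0\}$ if and only if $n=m\rank B$. This holds for every controllable single-input plant.
\item[(c)] If $C=0$ and $\rank B=\dim\EE=1$, then $\GG=\{0\}$ if and only if $(A,E)$ is controllable.
\item[(d)] If $C(zI-A)^{-1}E$ has full column rank as a rational matrix, then $\GG=\{0\}$, wherever its zeros lie.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) If $m=1$, every ghost is zero. If $m\geq2$, then $(0,v,0,\ldots,0)$ is a ghost for every $v\in\ker C$.
For (b) and (c), ghosts correspond to the kernel of the map $\EE^m\to\R^n$, $\psi\mapsto\sum_jA^{m-1-j}\psi(j)$. In~(b) this map is onto, so it is injective exactly when the dimensions agree. In~(c), $m=n$, and its matrix is the controllability matrix of $(A,E)$.
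(d) A nonzero ghost, extended by zero, is the response of $(A,E,C)$ from rest to a nonzero input that gives zero output. Full column rank excludes this.
\end{proof}

\emph{A rank-deficient linear sensor.} Let $x(k+1)=f(x(k))+u(k)$ in $\R^2$ with $y=x_1$ and $\nu=0$. Pulling output sets back through the sensor gives unbounded strips. By Corollary~\ref{cor:cases}(a), the coordinate $x_2$ is nevertheless certifiable up to a constant. If $f_1$ is strictly monotone in $x_2$ and $k_0=\ell=1$, then $r^\star=0$ and the certified diameters tend to zero. The procedure need not know whether this monotonicity holds.

\emph{A pendulum seen by an uncalibrated camera.} Let $x_1(k+1)=x_1(k)+\tau x_2(k)$ and $x_2(k+1)=x_2(k)+\tau u(k)+f_2(x(k),w(k))$ with $\tau>0$, where $f_2$ collects unknown gravity, friction, and disturbances. Take $C=0$ and let $y^a$ be an image. Then $m=2$, $\GG=\{0\}$, and $\ZZ=\R\times\{0\}$. The angular velocity is certified with no offset, and the angle up to the choice of its zero, although neither is ever measured.

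\emph{A plant with a ghost.} Let $x_1(k+1)=x_2(k)$, $x_2(k+1)=u_1(k)+f_2$, and $x_3(k+1)=u_2(k)+f_3$, with $C=0$. Here $m=2$ and $\GG$ is the third coordinate axis. The pair $(x_1,x_2)$ is certifiable. The directly actuated coordinate $x_3$ is not, because $x_3+\eta\sin x_1$ obeys an equation of the same form.

\section{Concluding Remarks}

For plants with a known controllable linear part, the ghost subspace is the exact obstruction to certifying state sets without state data. It replaces the rank condition on the sensor, and it shows that knowledge of the actuators can substitute for knowledge of the sensors.

The guarantees rely on time invariance, noise that is independent across time, and probes larger than the prior uncertainty. When the unknown term does not enter with the input, our constant $\alpha$ can be exponentially small in $n$. We do not know whether this is necessary, nor whether other experiment designs can avoid the factor $T$ in \eqref{eq:N}.

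\end{document}
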